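# Design-free error bounds for Gibbs-type ABC-PaSS in Gaussian linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

ABC-PaSS is a likelihood-free sampler that updates one parameter at a time, using a statistic sufficient for that parameter. It is exact at zero tolerance, but continuous statistics require a positive tolerance, and existing bounds on the resulting error deteriorate when the chain mixes slowly. We ask whether this deterioration is real in the Gaussian linear model. We show that it is not, provided that the priors are independent and log-concave, parameters are chosen with equal probabilities, and each update proposes from the prior until a simulation is accepted. For uniform priors on arbitrary intervals, the Kullback–Leibler divergence of the stationary distribution from the posterior is at most $\frac1{18}\sum_i\varepsilon_i^4$, where $\varepsilon_i$ is the tolerance in standard deviations of the $i$-th statistic. This holds for every design matrix and every data set, and the constant is optimal. On average over the data, twice this bound holds for normal priors, and a bound with leading term $\frac12\sum_i\varepsilon_i^2$ holds for all proper log-concave priors. The form of the update matters: in a three-parameter example, one random-walk update can bring the total variation error arbitrarily close to one at any fixed positive tolerance.

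## Significance Statement

A sampler that changes one parameter at a time needs many steps to explore strongly correlated parameters. If each step is slightly wrong, the errors have a long time to accumulate. We prove that for Gaussian linear models with independent log-concave priors, one version of ABC-PaSS is protected against this, so its tolerance can be chosen without knowing the correlations. A version with a random-walk update has no such guarantee.

---

Approximate Bayesian Computation (ABC) replaces the likelihood by the probability that a simulation falls close to the data. In its Markov chain version [1], this probability collapses as the number of summary statistics grows. Kousathanas *et al.* [2] therefore proposed ABC-PaSS, in which a move of the parameter $\theta_i$ is judged only by a statistic sufficient for $\theta_i$.

Consider their general linear model (GLM) with $n$ parameters,

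$$s=c+C\theta+e,\qquad e\sim\mathcal N(0,\Sigma_s),$$

where the columns $c_i$ of $C$ are nonzero. They prove that ABC-PaSS preserves the posterior at zero tolerance, and that the scalar $\tau_i=c_i'\Sigma_s^{-1}s$ is sufficient for $\theta_i$. Since $\tau_i$ is continuous, using it requires a tolerance $\delta_i>0$. The updates are then in general no longer compatible with any joint distribution, and neither theorem describes the output.

Two approaches have been used to bound the error of such chains. The first is coupling. Clarté *et al.* [3] obtain a total variation bound for two blocks, provided that the conditional distributions depend weakly on the other block. The second is entropy factorization. Lin, Smith and Zhao [4] bound the Kullback–Leibler (KL) divergence by the sum of the conditional errors times a factorization constant. They work on finite spaces, but the argument carries over. For a Gaussian target whose precision matrix has unit diagonal, the constant is the reciprocal of the smallest eigenvalue [5]. Both approaches thus lose control when parameters are strongly correlated. For general approximate conditionals this cannot be avoided, since small conditional errors need not give an accurate stationary distribution [6].

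Nevertheless, the GLM experiments in [2] show no loss of accuracy as the dimension grows, although their design becomes increasingly ill-conditioned. This raises the question studied here: does slow mixing amplify the tolerance error of ABC-PaSS at all?

## Tolerance error in ill-conditioned models

We assume independent priors $\pi_i\propto e^{-V_i}$ on open intervals $J_i$, with $V_i$ convex and $\inf V_i=0$. We study the following form of the algorithm:

1. Choose $i$ uniformly from $1,\dots,n$.
2. Draw $\theta_i'$ from $\pi_i$ and leave the other parameters unchanged.
3. Simulate $s$. If $|\tau_i(s)-\tau_i(s_{obs})|>\delta_i$, return to step 2.
4. Replace $\theta_i$ by $\theta_i'$ and return to step 1.

We call this *Gibbs-type ABC-PaSS* and denote its transition kernel by $Q$. It differs from ABC-PaSS with prior proposals in that a failed simulation is followed by another attempt on the same parameter. It is also the random-scan version of ABC-Gibbs [3] with the statistics $\tau_i$.

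For priors of bounded support, its stationary distribution is that of an instance of the original algorithm. Indeed, let $a_i(\theta_{-i})\ge a_0>0$ be the success probability of step 3. Proposing from the prior with probability $a_0/a_i$, and otherwise proposing the current value, gives ABC-PaSS the kernel $(1-a_0)I+a_0Q$.

Let $A=C'\Sigma_s^{-1}C$, which may be singular. The statistic $\tau_i$ has variance $A_{ii}$, and we define the relative tolerance

$$\varepsilon_i=\delta_i/\sqrt{A_{ii}}.$$

We rescale the parameters so that $A_{ii}=1$. This affects neither $\varepsilon_i$ nor any divergence. The posterior is $\Pi\propto\exp(-U-\sum_iV_i)$ on $J=\prod_iJ_i$, where

$$U(\theta)=\tfrac12(s_{obs}-c-C\theta)'\Sigma_s^{-1}(s_{obs}-c-C\theta).$$

Put $z_i=\partial_iU(\theta)$ and $y_i=\theta_i-z_i$. Then $y_i$ depends only on $\theta_{-i}$, and a simulation at $\theta$ gives $\tau_i(s)-\tau_i(s_{obs})\sim\mathcal N(z_i,1)$. It is accepted with probability $2\varepsilon_i\nu_i(z_i)$, where $\nu_i$ is the density of $G+\xi$ for independent $G\sim\mathcal N(0,1)$ and $\xi$ uniform on $[-\varepsilon_i,\varepsilon_i]$. Hence $Q=\frac1n\sum_iQ_i$, where $Q_i$ redraws $\theta_i$ from

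$$q_i(u\mid y_i)\propto e^{-V_i(u)}\,\nu_i(u-y_i),\qquad u\in J_i. \tag{1}$$

We also allow flat priors on unbounded intervals, provided that $\Pi$ is proper. In that case (1) defines the update.

Write $H(\mu)=\mathrm{KL}(\mu\,\|\,\Pi)$. Let $\alpha_i=\varepsilon_i^4/9$ if $\pi_i$ is uniform or normal, let $\alpha_i=\varepsilon_i^2/2$ otherwise, and set

$$\mathcal E=\sum_{i=1}^n\Big(\frac{\varepsilon_i^4}{18}+\alpha_i\,\mathbb E_\Pi V_i(\theta_i)\Big).$$

**Theorem 1.** *For every design and every $s_{obs}$, Gibbs-type ABC-PaSS converges to a unique stationary distribution $\mu_\infty$, and $H(\mu_\infty)\le\mathcal E$. In particular:*

*(a) If all priors are uniform, then $H(\mu_\infty)\le\frac1{18}\sum_i\varepsilon_i^4$.*

*(b) If all priors are proper and uniform or normal, then the average of $H(\mu_\infty)$ over the prior predictive distribution of $s_{obs}$ is at most $\frac19\sum_i\varepsilon_i^4$.*

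*(c) For any proper log-concave priors, this average is at most $\sum_i(\varepsilon_i^2/2+\varepsilon_i^4/18)$.*

*Moreover, let $\mu_0$ have a positive density on $J$, a finite second moment and $H(\mu_0)<\infty$. Then $\bar\mu_N=\frac1N\sum_{j<N}\mu_0Q^j$ satisfies*

$$H(\bar\mu_N)\le\mathcal E+\frac nN\Big(H(\mu_0)+\tfrac12W_2^2(\mu_0,\Pi)\Big), \tag{2}$$

*where $W_2$ is the quadratic Wasserstein distance in the rescaled coordinates.*

Theorem 1 is proved in the Appendix. In case (a), Pinsker's inequality bounds the total variation error of the joint distribution by $\frac16(\sum_i\varepsilon_i^4)^{1/2}$. For 100 parameters and $\varepsilon_i=0.1$ this is below $0.017$, however slowly the chain mixes. Note that (2) counts updates, not simulations.

The proof does not use a contraction rate. It shows that $H+\frac12W_2^2$ decreases whenever $H$ exceeds $\mathcal E$. The analogous function for points is used to analyze randomized coordinate descent [7], and a related inequality is known for Langevin algorithms [8]. Moving one coordinate of a measure at a time comes from [5], and bounding entropy through the optimal transport map comes from [9]. The tolerance enters through the Stein kernel of $\nu_i$, a tool that was related to entropy in [10].

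### Toy model 1: Truncated normal distribution

Let $n=1$, $U(\theta)=\theta^2/2$, and take a uniform prior on $(M,M+1)$. As $\varepsilon\to0$,

$$H(\mu_\infty)=\frac{\varepsilon^4}{72}\mathrm{Var}_\Pi(\theta^2)+O(\varepsilon^6),$$

and the variance tends to 4 as $M\to\infty$ (see methods). Taking independent copies shows that the constant $1/18$ in Theorem 1(a) cannot be lowered for any $n$. The worst constant over all designs is therefore already approached by uncorrelated parameters.

## Marginal distributions in high-dimensional models

The joint error grows with $n$ even for independent parameters. Under flat priors, the error of a marginal does not.

**Theorem 2.** *Let all priors be flat on $\mathbb R$, let $A$ be invertible, and let $\varepsilon_i=\varepsilon$ for all $i$. Put $x=\varepsilon^2/3$. Then $\mu_\infty$ has the posterior mean and covariance $(1+x)A^{-1}$. If $x<1$, then for every linear map $P$ of rank $d$, the distributions of $P\theta$ under $\mu_\infty$ and $\Pi$ satisfy*

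$$\mathrm{KL}(P\mu_\infty\,\|\,P\Pi)\le-\frac d2\log(1-x^2).$$

The proof, given in the Appendix, uses the classical description of Gaussian Gibbs sampling by orthogonal projections [11].

It is stated in [2] that, at positive tolerance, the stationary distribution is the ABC posterior obtained by requiring all $n$ statistics to be within their tolerances. Under that distribution, the vector $(z_1,\dots,z_n)$ is the sum of a $\mathcal N(0,A)$ vector and independent uniform errors. The covariance of $\theta$ is thus $A^{-1}+xA^{-2}$. By Theorem 2, this is not the stationary distribution of our chain unless $A=I$.

### Toy model 2: Cyclic GLM

For the cyclic design of [2], the smallest eigenvalue of $A$ is asymptotic to $3/(4n)$ (see methods). Under flat priors, entropy factorization then gives a bound of order $n^2\varepsilon^4$, whereas Theorem 1 gives $n\varepsilon^4/18$.

The ABC posterior just described inflates each marginal variance by the factor $1+(1+o(1))\,nx$. Gibbs-type ABC-PaSS inflates it by exactly $1+x$. In this example the chain is far more accurate than the distribution it was thought to sample.

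## Random-walk proposals

At zero tolerance, the choice of proposal has no effect on the target of ABC-PaSS. One might thus expect Theorem 1 to extend to the local proposals used in practice. It does not.

Fix $0<\gamma<1$ and consider

$$s=\big(\theta_1+\theta_2+\gamma\theta_3,\ \sqrt{1-\gamma^2}\,\theta_3\big)'+e,\qquad e\sim\mathcal N(0,I),$$

with uniform priors on $(-L,L)$, $(-2L,2L)$ and $(-\ell,\ell)$, and a common tolerance $\varepsilon$. We keep the updates of $\theta_2$ and $\theta_3$. For $\theta_1$ we use the original ABC-PaSS update: propose an $\mathcal N(0,\sigma^2)$ increment, simulate once, and stay at the current value upon rejection. Let $\mu_L$ be the stationary distribution and $\Pi_L$ the posterior.

**Theorem 3.** *Fix any $\varepsilon>0$ and $\sigma>0$. For every $s_{obs}$ whose second entry lies outside a countable set, and every sufficiently small $\ell>0$, the total variation distance between $\mu_L$ and $\Pi_L$ tends to 1 as $L\to\infty$.*

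With Gibbs-type updates throughout, the same distance is at most $\varepsilon^2/\sqrt{12}$ for all $L$. The proof in the Appendix shows that the modified chain acts as a ratchet, in the sense of Brownian motors [12]. It drifts at a small nonzero speed along the ridge where $\theta_1+\theta_2$ is constant, and it collects at the boundary of the prior.

## Conclusion

In Gaussian linear models with independent log-concave priors, the tolerance error of Gibbs-type ABC-PaSS admits bounds that do not involve the mixing time. For uniform priors the bound is uniform over designs and data and has the optimal constant. For random-walk updates, no bound that is uniform in this way can tend to zero with the tolerance. When parameters may be weakly identified, this is a reason to prefer repeated proposals from the prior.

Our upper bounds do not cover dependent priors, unequal selection probabilities, single-attempt prior proposals or nonlinear models. We also do not know whether the order $\varepsilon_i^2$ in Theorem 1(c) can be improved to $\varepsilon_i^4$.

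## Materials and methods

### Toy models: Truncated normal distribution

Let $\phi$ be the standard normal density. On $(M,M+1)$ we have $\mu_\infty\propto\nu$ and, uniformly,

$$\nu(u)/\phi(u)=\mathbb E\,e^{u\xi-\xi^2/2}=1+\tfrac{\varepsilon^2}{6}(u^2-1)+O(\varepsilon^4).$$

Hence $H(\mu_\infty)=\frac12\mathrm{Var}_\Pi(\varepsilon^2\theta^2/6)+O(\varepsilon^6)$. Under $\Pi$, the variable $(\theta^2-M^2)/2$ converges with all moments to a standard exponential as $M\to\infty$.

### Toy models: Cyclic GLM

Here $\Sigma_s=I$, and $C$ is a multiple of the circulant matrix $B$ with first row $(1/n,\dots,n/n)$. The eigenvalues of $B'B$ are $(n+1)^2/4$ and $1/(4\sin^2(\pi j/n))$ for $1\le j<n$. Its diagonal entries are asymptotic to $n/3$. The averages of $4\sin^2$ and $16\sin^4$ are 2 and 6. After rescaling to unit diagonal we obtain

$$\lambda_{\min}(A)\sim\frac{3}{4n},\qquad (A^{-1})_{ii}\sim\frac{2n}3,\qquad (A^{-2})_{ii}\sim\frac{2n^2}3 .$$

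## Appendix

**Proof for Theorem 1.** We drop the index $i$ in the first two steps.

*Step 1: The Stein kernel.* Define

$$k(z)=\tfrac12\,\mathbb E[\varepsilon^2-\xi^2\mid G+\xi=z]\in[0,\varepsilon^2/2].$$

We claim that

$$\big((1+k)\nu\big)'=-z\nu,\qquad k-\log(1+k)\le\frac{\varepsilon^4}{18},\qquad\frac{k^2}{1+2k}\le\frac{\varepsilon^4}{9}. \tag{3}$$

Differentiation gives $\nu'=-z\nu+\mathbb E[\xi\phi(z-\xi)]$. Integration by parts in $\xi$ gives $(k\nu)'=-\mathbb E[\xi\phi(z-\xi)]$. This proves the identity.

Given $G+\xi=z$, the variable $|\xi|$ has density proportional to $e^{-v^2/2}\cosh(zv)$ on $[0,\varepsilon]$. Since $\cosh(zv)$ is nondecreasing in $v$, its second moment is at least $m(1/2)$, where $m(\lambda)$ is the second moment of the density proportional to $e^{-\lambda v^2}$ on $[0,\varepsilon]$.

For $\lambda\ge0$, this density is a mixture of uniform densities on intervals $[0,a]$ with $a\le\varepsilon$. Its fourth moment is therefore at most $\frac35\varepsilon^2m$, and

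$$-m'=\mathrm{Var}(v^2)\le\tfrac35\varepsilon^2m-m^2\le\tfrac9{100}\varepsilon^4.$$

As $m(0)=\varepsilon^2/3$, we get, with $x=\varepsilon^2/3$,

$$k\le\varepsilon^2/3+9\varepsilon^4/400\le\bar k:=x+x^2/3.$$

Both functions of $k$ in (3) are increasing, so it suffices to bound them at $\bar k$. The function $x^2/2-\bar k+\log(1+\bar k)$ vanishes at $x=0$ and has derivative $x^3/(9(1+\bar k))\ge0$. Also $\bar k^2=x^2(1+x/3)^2\le x^2(1+2\bar k)$. This proves (3).

*Step 2: An inequality on one line.* Fix $y$, let $u$ have the density $q$ in (1), and put $z=u-y$. Let $R$ be a nondecreasing map of the prior interval into itself, with $\mathbb E_q[R^2+V(R)]<\infty$ and almost everywhere derivative $R'>0$. We claim that

$$\mathbb E_q\big[z(u-R)+V(u)-V(R)+\log R'\big]\le\frac{\varepsilon^4}{18}+\alpha\,\mathbb E_qV(R). \tag{4}$$

Put $r=R-u$ and $w=(1+k(z))q$. The function $w$ is bounded and locally Lipschitz. By (3),

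$$w'=-\big(z+(1+k)V'\big)q.$$

The distributional derivative of $R$ dominates $R'$. Thus, on any compact subinterval $[a,b]$,

$$\int_a^bwr'\le w(b)r(b)-w(a)r(a)+\int_a^b\big(z+(1+k)V'\big)\,r\,q .$$

We let $a$ and $b$ tend to the endpoints. At a finite right endpoint $\beta$ we have $r(b)\le\beta-b$, so the boundary term has nonpositive upper limit. A finite left endpoint is handled in the same way. At an infinite endpoint, $wr$ is integrable and hence tends to zero along a sequence.

The integrand on the left is at least $-w$. By convexity, $V'(u)r\le V(R)-V(u)$, so the integrand on the right is bounded above by an integrable function. Passing to the limit gives

$$\mathbb E_q[(1+k)r']\le\mathbb E_q\big[zr+(1+k)V'(u)r\big], \tag{5}$$

with both sides finite. In particular,

$$\mathbb E_qR'\le(1+\varepsilon^2/2)\big(1+\mathbb E_qV(R)\big)+\mathbb E_q|zr|. \tag{6}$$

Applying $\log t\le t-1$ to $t=(1+k)R'$ yields

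$$\log R'\le(1+k)r'+k-\log(1+k).$$

By (3) and (5), the left side of (4) is therefore at most $\varepsilon^4/18+\mathbb E_q\Gamma$, where

$$\Gamma=(1+k)V'(u)r+V(u)-V(R).$$

For a uniform prior, $\Gamma=0$. In general, convexity gives $\Gamma\le k(V(R)-V(u))\le\frac{\varepsilon^2}2V(R)$. For a normal prior we may translate so that $V(u)=\lambda u^2/2$. Maximizing over $r$ and using (3), we get

$$\Gamma=k\lambda Rr-(k+\tfrac12)\lambda r^2\le\frac{k^2}{1+2k}V(R)\le\frac{\varepsilon^4}9V(R).$$

This proves (4).

*Step 3: The Lyapunov inequality.* Let $\mathcal P$ be the convex class of distributions on $J$ with an almost everywhere positive density, a finite second moment and finite $H$. It contains the log-concave distribution $\Pi$. Put $\Phi(\mu)=H(\mu)+\frac12W_2^2(\mu,\Pi)$. We claim that for $\mu\in\mathcal P$,

$$H(\mu)+\sum_{i=1}^n\big[\Phi(\mu Q_i)-\Phi(\mu)\big]\le\mathcal E. \tag{7}$$

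We first check finiteness. The exact conditionals $\Pi_y\propto e^{-V_i(u)}\phi(u-y)$ form an exponential family in $y$, with variance at most one by the Brascamp–Lieb inequality [13]. Their mean is thus 1-Lipschitz in $y$, and $\mathrm{KL}(\Pi_{y+v}\|\Pi_y)\le v^2/2$. The density $q_i(\cdot\mid y)$ is a mixture of the $\Pi_{y+v}$ with $|v|\le\varepsilon_i$. It follows that $\mu Q_i$ has a finite second moment and $H(\mu Q_i)\le H(\mu)+\varepsilon_i^2/2$. Hence $\mu Q_i\in\mathcal P$.

Furthermore, $U\ge0$ and $\int\Pi^{1/2}<\infty$, so $\mathbb E_\Pi e^{V_i/2}<\infty$. Thus $V_i$ is integrable under every member of $\mathcal P$.

We use the theorems of Brenier and McCann [14, Theorems 2.12 and 4.8]. There is a convex function $\varphi$ whose gradient $T$ transports $\mu$ optimally to $\Pi$. Almost everywhere, its Alexandrov Hessian $\nabla T$ exists, is positive definite, and satisfies $\mu=\Pi(T)\det\nabla T$.

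Let $X\sim\mu$, $Y=T(X)$ and $Z_i=\partial_iU(X)$. Convexity of $U$ and Hadamard's inequality give

$$\log\frac\mu\Pi(X)\le\sum_i\big[Z_i(X_i-Y_i)+V_i(X_i)-V_i(Y_i)+\log\partial_iT_i(X)\big]. \tag{8}$$

On each line parallel to the $i$-th axis, let $S_i$ be the increasing map from the conditional distribution of $\mu$ to $q_i$. Let $X^i$ be $X$ with its $i$-th coordinate replaced by $X_i'=S_i(X)$, and put $\Delta_i=X_i'-X_i$. Then $X^i\sim\mu Q_i$, and $\mu(X)=(\mu Q_i)(X^i)\,\partial_iS_i(X)$ almost surely. Since $A_{ii}=1$,

$$\log\frac{\mu Q_i}\Pi(X^i)-\log\frac\mu\Pi(X)=Z_i\Delta_i+\tfrac12\Delta_i^2+V_i(X_i')-V_i(X_i)-\log\partial_iS_i(X), \tag{9}$$

$$\tfrac12|X^i-Y|^2-\tfrac12|X-Y|^2=\Delta_i(X_i-Y_i)+\tfrac12\Delta_i^2. \tag{10}$$

We add (9) and (10), for all $i$, to (8). The quadratic terms factor:

$$Z_i(X_i-Y_i)+Z_i\Delta_i+\Delta_i(X_i-Y_i)+\Delta_i^2=(Z_i+\Delta_i)(X_i'-Y_i)=(X_i'-y_i)(X_i'-Y_i).$$

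On almost every line, $T_i$ is the nondecreasing derivative of $\varphi$ along that line. Hence $Y_i=R_i(X_i')$ for the nondecreasing map $R_i=T_i\circ S_i^{-1}$, and $R_i'(X_i')=\partial_iT_i/\partial_iS_i$. The sum of the right sides is therefore

$$\sum_i\big[(X_i'-y_i)(X_i'-R_i)+V_i(X_i')-V_i(R_i)+\log R_i'\big],$$

with $R_i$ and $R_i'$ evaluated at $X_i'$.

Each summand has an integrable positive part by (6). Given $X_{-i}$, its expectation is the left side of (4). Since $Y\sim\Pi$, the expectation of the sum is at most $\mathcal E$.

The sum of the left sides is integrable. Its expectation is at least the left side of (7), because $\mathbb E|X-Y|^2=W_2^2(\mu,\Pi)$ and $\mathbb E|X^i-Y|^2\ge W_2^2(\mu Q_i,\Pi)$. This proves (7).

*Step 4: Conclusion.* The functional $\Phi$ is convex under mixtures. With $\mu_j=\mu_0Q^j$, inequality (7) gives

$$H(\mu_j)+n\big[\Phi(\mu_{j+1})-\Phi(\mu_j)\big]\le\mathcal E.$$

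Summing over $j<N$, and using $\Phi\ge0$ and the convexity of $H$, proves (2).

Now take $\mu_0=\Pi$, so that $H(\bar\mu_N)\le\mathcal E$. The densities $d\bar\mu_N/d\Pi$ are uniformly integrable and have a weak limit point in $L^1(\Pi)$. The corresponding distribution $\mu_\infty$ is stationary, because $\bar\mu_NQ-\bar\mu_N\to0$ in total variation. Lower semicontinuity gives $H(\mu_\infty)\le\mathcal E$.

From any point, $Q^j$ has a component with positive density on $J$ for every $j\ge n$, and its singular part has mass at most $n(1-1/n)^j$. The chain is thus irreducible, aperiodic and Harris recurrent. Hence $\mu_\infty$ is unique and is the limit in total variation [15].

Part (a) holds because $V_i=0$. Averaging over $s_{obs}$ replaces $\mathbb E_\Pi V_i$ by the prior mean of $V_i$. For a normal prior this is $1/2$, which gives (b). For any proper log-concave prior and any $u_0\in J_i$, convexity and integration by parts give

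$$\mathbb E V_i(u)-V_i(u_0)\le\mathbb E[V_i'(u)(u-u_0)]\le1.$$

Thus $\mathbb EV_i\le1$. Part (c) follows, since $\alpha_i=\varepsilon_i^2/2$ is admissible in Step 2 for every prior. $\square$

**Proof for Theorem 2.** Let $\hat\theta$ be the posterior mean, $\omega=A^{1/2}(\theta-\hat\theta)$, and $a_i$ the $i$-th column of $A^{1/2}$. Then $|a_i|=1$ and $z_i=a_i'\omega$. Update $i$ is

$$\omega\mapsto(I-a_ia_i')\omega+a_i(G+\xi).$$

Start from $\omega_0\sim\mathcal N(0,I)$. Given the selected indices,

$$\omega_N=M_N\omega_0+\sum_{j\le N}v_j(G_j+\xi_j)$$

for a product of projections $M_N$ and vectors $v_j$. Without the $\xi_j$, every update preserves $\mathcal N(0,I)$. Therefore $M_NM_N'+\sum_jv_jv_j'=I$, and $\omega_N$ is the sum of a standard normal vector and the independent vector $\eta=\sum_jv_j\xi_j$.

From $\sinh(t)/t\le e^{t^2/6}$ we obtain

$$\mathbb Ee^{v'\eta}\le e^{x|v|^2/2}\quad\text{for all }v. \tag{11}$$

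Moreover, $\mathbb E|M_Nv|^2\le(1-\lambda_{\min}(A)/n)^N|v|^2\to0$. Thus $\omega_N$ has mean zero and covariance tending to $(1+x)I$. By (11), these moments pass to the limit $\mu_\infty$.

For the marginal bound, we may take $P$ to be an orthogonal projection of rank $d$ in the coordinates $\omega$. Let $\tilde\eta$ be an independent copy of $\eta$, and let $G_d$ be an independent standard normal vector on the range of $P$. Using (11) twice, the $\chi^2$ divergence of $P\omega_N$ from $G_d$ satisfies

$$1+\chi^2=\mathbb Ee^{(P\eta)'P\tilde\eta}\le\mathbb Ee^{x|P\eta|^2/2}=\mathbb Ee^{\sqrt x\,G_d'\eta}\le\mathbb Ee^{x^2|G_d|^2/2}=(1-x^2)^{-d/2}.$$

The claim follows from $\mathrm{KL}\le\log(1+\chi^2)$ and lower semicontinuity. $\square$

**Proof for Theorem 3.** Put $z=z_1=z_2$, $u=\theta_3$ and $M=-\sqrt{1-\gamma^2}\,s_{obs,2}$. Then $z_3=\gamma z+(1-\gamma^2)u+M$. If the bounds on $\theta_1$ and $\theta_2$ are ignored, $(z,u)$ is a Markov chain with kernel $K=(K_1+K_2+K_3)/3$, where:

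- $K_1$ proposes $z+\Delta$ with $\Delta\sim\mathcal N(0,\sigma^2)$ and accepts with probability $2\varepsilon\nu(z+\Delta)$;
- $K_2$ redraws $z$ from $\nu$;
- $K_3$ draws $u'\in(-\ell,\ell)$ with density proportional to $\nu(\gamma z+M+u'-\gamma^2u)$ and sets $z'=z+\gamma(u'-u)$.

Applying $K_2,K_3,K_2$ in turn gives a Doeblin minorization. Thus $K$ is uniformly ergodic, with stationary distribution $\rho_\ell$.

Let $\phi_\sigma$ be the density of $\Delta$. The mean displacement of $\theta_1$ in its update is

$$b(z)=\mathbb E[2\varepsilon\Delta\,\nu(z+\Delta)]=2\varepsilon\sigma^2(\phi_\sigma*\nu)'(z).$$

This function is odd and nonzero, and it is bounded together with all its derivatives.

*Step 1: The mean displacement $\rho_\ell(b)$ is nonzero.* On bounded functions of $z$, define $D=2I-K_1-K_2$, and put

$$f=(2I-K_1)^{-1}b,\qquad g=(I+D)^{-1}f'.$$

Both inverses exist as Neumann series. For any bounded $F$,

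$$K_1F=(1-a)F+\phi_\sigma*(2\varepsilon\nu F),\qquad a=\phi_\sigma*(2\varepsilon\nu).$$

Solving the defining equations for $f$ and $g$ with this formula shows that both have bounded derivatives of all orders. The kernels $K_1$ and $K_2$ commute with reflection, so $f$ is odd and $g$ is even. In particular, $K_2f=0$ and $Df=b$.

The function $\chi=f'-g=Dg$ is even. It has mean zero under $\nu$, because $K_1$ and $K_2$ preserve $\nu$. It is not identically zero. Otherwise $g=(2I-K_1)^{-1}K_2g$ would be constant, and so would $f'$. The bounded odd function $f$ would then vanish, contradicting $b\ne0$.

Let $h(z,u)=f(z)-\gamma ug(z)$. Taylor expansion gives, uniformly in $(z,u)$,

$$3(K-I)h=-b+\gamma\chi\,\mathbb E[u']+\gamma^2\,\mathbb E\big[\tfrac12(u'-u)^2f''-u'(u'-u)g'\big]+O(\ell^3). \tag{12}$$

Here the expectations are over $K_3$, and $b,\chi,f'',g'$ are evaluated at $z$.

The time since the last application of $K_2$ is geometric. Hence $z$ has a second moment under $\rho_\ell$ that is bounded uniformly for $\ell\le1$. As $\ell\to0$, any limit of the distribution of $(z,u/\ell)$ is stationary for the chain in which $K_3$ leaves $z$ fixed and redraws $u/\ell$ uniformly. That chain has a unique stationary distribution. It follows that $(z,u/\ell,u'/\ell)$ converges to three independent variables, the first with density $\nu$ and the others uniform on $(-1,1)$. Since $f''$ and $g'$ are odd, the third term in (12) has mean $o(\ell^2)$.

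Write $-\nu'(v)/\nu(v)=v-\zeta(v)$, where $\zeta(v)=\mathbb E[\xi\mid G+\xi=v]$ increases from $-\varepsilon$ to $\varepsilon$. Integration by parts gives

$$\mathbb E[u']=\mathbb E\Big[\tfrac12(\ell^2-u'^2)\,\frac{\nu'}{\nu}(\gamma z+M+u'-\gamma^2u)\Big].$$

We now integrate (12) against $\rho_\ell$, under which its left side has mean zero. The linear part of $\nu'/\nu$ contributes nothing in the limit, because $\chi$ is even and has mean zero. We obtain

$$\rho_\ell(b)=\frac{\gamma\ell^2}3\Lambda(M)+o(\ell^2),\qquad\Lambda(M)=\int\chi(z)\nu(z)\,\zeta(\gamma z+M)\,dz.$$

The formula $\zeta(v)=\mathbb E[\xi e^{v\xi-\xi^2/2}]/\mathbb E[e^{v\xi-\xi^2/2}]$ defines a bounded analytic function on $|\mathrm{Im}\,v|<1/\varepsilon$. Thus $\Lambda$ is real analytic.

The Fourier transform of $\Lambda'$ is the product of the transform of $\zeta'$ and a rescaled transform of $\chi\nu$. The first factor is nonzero near the origin, and the second is a nonzero entire function. Therefore $\Lambda$ is not identically zero and has at most countably many zeros. For any other $M$, we have $\rho_\ell(b)\ne0$ for all small $\ell$. We fix such an $\ell$.

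*Step 2: The mass moves to the boundary.* Let $\psi\ge0$ be smooth with compact support in $(-1,1)$. Define a finite measure on $(z,u)$ by

$$\lambda_L(F)=\mathbb E_{\mu_L}[\psi(\theta_1/L)F(z,u)].$$

When $\theta_1/L$ lies in the support of $\psi$, the transition distribution of $(z,u)$ is uniformly within $o(1)$ of $K$ in total variation. Indeed, a proposal for $\theta_1$ leaves its prior interval with probability $o(1)$, and the update of $\theta_2$ draws $z$ from $\nu$ restricted to an interval containing $(-L/2,L/2)$.

One step changes $\psi(\theta_1/L)$ by $O(1/L)$ in mean. Stationarity thus gives $\lambda_LK-\lambda_L\to0$ in total variation. By uniform ergodicity, $\lambda_L-\lambda_L(1)\rho_\ell\to0$ as well.

Let $\Psi$ be a primitive of $\psi$. Applying stationarity to $L\Psi(\theta_1/L)$ and expanding to first order gives $\lambda_L(b)\to0$. Since $\rho_\ell(b)\ne0$, we conclude that $\lambda_L(1)\to0$.

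Hence, under $\mu_L$, the probability that $\theta_1/L$ lies in any fixed compact subset of $(-1,1)$ tends to zero. Under $\Pi_L$, integrating out $\theta_2$ shows that $\theta_1/L$ is asymptotically uniform on $(-1,1)$. The total variation distance therefore tends to one. $\square$

## References

1. Marjoram P, Molitor J, Plagnol V, Tavaré S (2003) Markov chain Monte Carlo without likelihoods. *Proc Natl Acad Sci USA* 100:15324–15328.
2. Kousathanas A, Leuenberger C, Helfer J, Quinodoz M, Foll M, Wegmann D (2015) Likelihood-free inference in high-dimensional models. arXiv:1507.08612.
3. Clarté G, Robert CP, Ryder RJ, Stoehr J (2021) Componentwise approximate Bayesian computation via Gibbs-like steps. *Biometrika* 108:591–607.
4. Lin N, Smith A, Zhao YQ (2026) Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.
5. Ascolani F, Lavenant H, Zanella G (2024) Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
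6. Stevenson N, Bürkner PC, Heathcote A, Radev ST (2026) Semi-amortized Bayesian inference with reusable local posteriors. arXiv:2610.18945.
7. Lu Z, Xiao L (2015) On the complexity analysis of randomized block-coordinate descent methods. *Math Program* 152:615–642.
8. Durmus A, Majewski S, Miasojedow B (2019) Analysis of Langevin Monte Carlo via convex optimization. *J Mach Learn Res* 20(73):1–46.
9. Cordero-Erausquin D (2002) Some applications of mass transport to Gaussian-type inequalities. *Arch Ration Mech Anal* 161:257–269.
10. Ledoux M, Nourdin I, Peccati G (2015) Stein's method, logarithmic Sobolev and transport inequalities. *Geom Funct Anal* 25:256–306.
11. Amit Y (1991) On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J Multivariate Anal* 38:82–99.
12. Reimann P (2002) Brownian motors: noisy transport far from equilibrium. *Phys Rep* 361:57–265.
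13. Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J Funct Anal* 22:366–389.
14. Villani C (2003) *Topics in Optimal Transportation* (American Mathematical Society, Providence).
15. Tierney L (1994) Markov chains for exploring posterior distributions. *Ann Stat* 22:1701–1728.
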